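\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem formulation}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LD}{\mathcal{L}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\Frac}{Frac}

\title{On observable and real realizations of input-output equations of second and higher order}
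\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study rational realizations of an input-output equation with one output and any number of inputs. Falkensteiner, Pavlov and Sendra proved that a realizable equation of order one has an observable realization, and left order two open. We prove the statement in order two over algebraically closed subfields of $\CC$; it is known to fail from order three on. We also show that a real equation of order at most two has a real realization exactly when it has a complex one and its polynomial changes sign, and we characterize the existence of observable real realizations. In arbitrary order, we prove that the degree with which the output and its derivatives depend on the inputs is a computable semialgebraic function of the coefficients of the equation, once its order, degree and number of inputs are fixed. For algebraic coefficients, this gives complete algorithms for complex, real and observable realizability in order at most two. In order $n$, it shows that complex (observable) realizability is exactly as hard to decide as unirationality (rationality) of $n$-dimensional varieties.
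\end{abstract}

\noindent\textbf{keywords} input-output equations, rational realizations, observability, real algebraic surfaces, degree bounds, valued differential fields

\section{Introduction}

A rational control system with states $\bx$, inputs $\bu=(u_1,\ldots,u_m)$ and one output $y$ has the form
\begin{equation}\label{eq:system}
\bx'=\bp(\bu,\bx),\qquad y=q(\bu,\bx),
\end{equation}
with $\bp$ and $q$ rational. Eliminating the states leaves one irreducible differential equation $F=0$ in $\bu$ and $y$, the \emph{input-output equation} (IO-equation). The \emph{rational realization problem} asks to recover a system~\eqref{eq:system} from $F$. One usually wants the system to be \emph{observable}, so that the states can be reconstructed from inputs and output, and to have real coefficients.

Forsman~\cite{For} showed that an equation without inputs is realizable if and only if its hypersurface is unirational. Pavlov and Pogudin~\cite{PP} admitted an input. They decided realizability for equations of order one, using the algorithm of~\cite{VGW} for rational general solutions of first-order ODEs, and for equations of order two in which the input is not differentiated. For the same two classes, Falkensteiner, Pavlov and Sendra proved that realizable equations are observably realizable~\cite[Theorems 3.7 and 3.10]{FPS}. They also decided real realizability in the first class and observable real realizability in the second. They state the question of observable realizability for general second-order equations as an open problem. From order three on the answer is negative, because unirational varieties need not be rational.

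A second line of work starts from a system and studies its field of observable functions~\cite{Bar,WS,NvS}. The result closest to ours is due to Demin, Pogudin and Rackauckas~\cite[Theorem 4.1]{DPR}: the coefficients of an observable function with respect to the inputs and their derivatives are again observable. For analytic realizations, there are existence conditions in terms of iterated commutators of vector fields~\cite{DR,KM}. They do not tell whether the states can be chosen rational.

This paper contains the following new results, all for any number of inputs and with no restriction on the derivatives of the inputs that occur.
\begin{enumerate}
\item Over an algebraically closed field $\KK\subseteq\CC$, every realizable equation of order two is observably realizable. In any order, the only obstruction is non-rationality of the hypersurface of $F$ (Theorem~\ref{thm:second}). This solves the open problem of~\cite{FPS}.
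\item In order at most two, real realizability is complex realizability plus a sign change of $F$. Observable real realizability requires in addition that a certain real variety is connected (Theorem~\ref{thm:real}).
\item In every order, the degree of the output and its derivatives in the inputs is a computable semialgebraic function of the coefficients of $F$ (Theorem~\ref{thm:degree}). For integer coefficients, and fixed order, degree and number of inputs, it is at most polynomial in the largest coefficient. It cannot be bounded independently of the coefficients.
\item For algebraic coefficients, all these realization problems are algorithmic in order at most two. In every order, one can decide whether $F$ comes from a rational system on some variety, and compute the canonical such variety (Theorems~\ref{thm:correct} and~\ref{thm:decide}).
\end{enumerate}

The first two results come from describing the observation field in terms of $F$ alone. That description combines the commutators of~\cite{DR,KM} with a statement that is essentially~\cite[Theorem 4.1]{DPR}. The geometry is then supplied by theorems of Castelnuovo, of Comessatti, and of Cheltsov, Loginov, Orlov and Prokhorov~\cite{CLOP}. The main work lies in the third result. Degrees of rational solutions are traditionally bounded by indicial polynomials, but for nonlinear equations these may vanish identically, and the poles may move; see~\cite{VZ}. We define the exponents instead through solutions in a valued differential field and compute them by Scanlon's quantifier elimination~\cite{Sca}. We make no claim of practical efficiency.

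Section~\ref{sec:prelim} fixes the setting and states the results we quote. Section~\ref{sec:obs} treats observable realizations and Section~\ref{sec:real} real ones. Section~\ref{sec:degree} contains the degree formula and the algorithms.

\section{Preliminaries}\label{sec:prelim}

\subsection{IO-equations and their realizations}

Let $\KK$ be a subfield of $\CC$. We write $\bu^{(\infty)}$ for the family of all $u_i^{(j)}$, and $\bu^{(\le n)}$ for those with $j\le n$. Throughout, $F\in\KK[\bu^{(\infty)},y^{(\infty)}]$ is irreducible over $\CC$. Its \emph{order} is its order $n\ge1$ in $y$, and $s=\partial F/\partial y^{(n)}$ is its separant.

Let $E_F$ be the differential field of fractions of $\KK[\bu^{(\infty)},y^{(\infty)}]$ modulo the prime differential ideal $\langle F\rangle^{(\infty)}:s^\infty$. As a field,
\[
E_F=\Frac\bigl(\KK[\bu^{(\infty)},y,\ldots,y^{(n)}]/\langle F\rangle\bigr),
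\]
and $\bu^{(\infty)},y,\ldots,y^{(n-1)}$ is a transcendence basis over $\KK$. The hypersurface defined by $F$ over the algebraic closure of $\KK(\bu^{(\infty)})$ is denoted by $\mathbb V(F)$.

\begin{definition}
A \emph{system} over $\KK$ is a triple $(T,p,q)$, where $T\supseteq\KK$ is a field, $p\colon T\to T(\bu)$ is a $\KK$-derivation and $q\in T(\bu)$. Its \emph{Lie derivative} $\LD$ is the derivation of $T(\bu^{(\infty)})$ that extends $p$ and sends $u_i^{(j)}$ to $u_i^{(j+1)}$. The system \emph{has IO-equation $F$} if $y^{(l)}\mapsto\LD^l q$ defines an embedding of differential fields
\begin{equation}\label{eq:embedding}
E_F\hookrightarrow T(\bu^{(\infty)})
\end{equation}
over $\KK(\bu^{(\infty)})$. If moreover $T=\KK(\bx)$ is a field of rational functions in finitely many variables, the system is a \emph{realization of $F$ over $\KK$}. A realization is \emph{observable} if~\eqref{eq:embedding} is onto.
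\end{definition}

With $p_k=p(x_k)$, a realization is a system~\eqref{eq:system}. An observable one has $n$ states, and observability means that $(q,\LD q,\ldots,\LD^nq)$ is a proper parametrization of $\mathbb V(F)$. These are the notions of~\cite{FPS}, where ``realizable'' refers to $\overline{\KK}$. Assuming irreducibility over $\CC$ loses nothing, since $\KK$ is algebraically closed in $\KK(\bx,\bu^{(\infty)})$.

\subsection{Results from algebraic geometry and model theory}

A finitely generated extension $S$ of $\KK$ of transcendence degree $n$ is \emph{rational} if $S\cong\KK(x_1,\ldots,x_n)$, and \emph{unirational} if it embeds in a rational extension. Restricting to a general affine subspace shows that a unirational $S$ embeds in $\KK(x_1,\ldots,x_n)$. We use the following facts.

\begin{itemize}
\item[(G1)] Unirational implies rational if $n=1$ (L\"uroth), and if $n=2$ and $\KK$ is algebraically closed (Castelnuovo). A smooth projective complex surface $X$ is rational if and only if $H^1(X,\mathcal O_X)=H^0(X,\omega_X^{\otimes2})=0$. See~\cite[Chapter V]{Bea}.
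\item[(G2)] Let $X$ be a smooth projective real surface that is rational over $\CC$. It is unirational over $\RR$ if and only if $X(\RR)\neq\emptyset$~\cite[Corollary 1.8]{CLOP}. It is rational over $\RR$ if and only if $X(\RR)$ is nonempty and connected~\cite{Com}.
\item[(G3)] A smooth irreducible real variety has a real point if and only if its function field is formally real. The hypersurface of an irreducible real polynomial has a formally real function field if and only if the polynomial takes both signs. See~\cite[Chapter 4]{BCR}.
\item[(G4)] A derivation of a finitely generated $\CC$-domain preserves its integral closure~\cite{Sei}.
\item[(G5)] Let $G$ be an irreducible homogeneous polynomial and $R=\CC[Z_0,\ldots,Z_r]/\langle G\rangle$. Every partial derivative of $G$ multiplies the integral closure of $R$ into $R$. Indeed, for the derivative in a direction in which $G$ is monic this is the classical property of the different, and such directions span $\CC^{r+1}$.
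\end{itemize}

Fix a differentially closed field $\mathcal U$ whose constants contain $\CC$. Let $M=\mathcal U((t^{\QQ}))$ be the field of Hahn series, with the $t$-adic valuation $v$ and the coefficientwise derivation $D$. Then
\begin{equation}\label{eq:monotone}
v(Dx)\ge v(x)\qquad\text{for all }x\in M.
\end{equation}

\begin{theorem}[Scanlon~\cite{Sca}; see {\cite[Example 1.3 and Theorem 1.4]{Rid}}]\label{thm:scanlon}
Consider the language of rings with symbols for $D$ and for the relation $v(x)\le v(z)$. The field $M$ is a model of a recursively axiomatized theory in this language, called $\mathrm{VDF}_{\mathcal{EC}}$, which eliminates quantifiers.
\end{theorem}

\begin{corollary}\label{cor:constructible}
Let $\varphi$ be a formula of this language without parameters. The tuples of complex numbers that satisfy $\varphi$ in $M$ form a constructible set defined over $\QQ$, which can be computed from $\varphi$.
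\end{corollary}
\begin{proof}
An equivalent quantifier-free formula is found by enumerating proofs. On $\CC$ the derivation vanishes, and $v(x)\le v(z)$ means that $x\ne0$ or $z=0$.
\end{proof}

We identify $\CC$ with $\RR^2$. By a \emph{semialgebraic function} we mean one whose graph is a Boolean combination of polynomial inequalities with integer coefficients.

\section{Observable realizations}\label{sec:obs}

\begin{problem}
Given $F$, describe its realizations and determine whether one of them is observable.
\end{problem}

We first define a candidate for the field of state functions that depends on $F$ only.

\begin{definition}
A \emph{state field} of $F$ is a field $S$ with $\KK\subseteq S\subseteq E_F$ such that $\bu^{(\infty)}$ is algebraically independent over $S$ and
\[
E_F=S(\bu^{(\infty)}),\qquad y\in S(\bu),\qquad S'\subseteq S(\bu).
\]
\end{definition}

A state field gives a system $(S,\frac{d}{dt},y)$ with IO-equation $F$, where $\frac{d}{dt}$ is the derivation of $E_F$.

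Define $\KK$-derivations $\partial_{ij}$ of $E_F$ as follows. For $j\ge n$, let $\partial_{ij}$ be the partial derivative with respect to $u_i^{(j)}$ in the transcendence basis $\bu^{(\infty)},y,\ldots,y^{(n-1)}$. For $j=n-1,\ldots,0$, put
\begin{equation}\label{eq:commutator}
\partial_{ij}=\Bigl[\partial_{i,j+1},\frac{d}{dt}\Bigr].
\end{equation}
On $\KK(\bu^{(\infty)})$, every $\partial_{ij}$ acts as $\partial/\partial u_i^{(j)}$.

\begin{lemma}\label{lem:descent}
Let $T\supseteq\KK$ be a field and $U$ a set of indeterminates. Let $E\subseteq T(U)$ be a subfield that contains $U$ and is stable under all partial derivatives with respect to $U$. Put $S=E\cap T$. Then $E\cap T(U_0)=S(U_0)$ for every $U_0\subseteq U$.
\end{lemma}
\begin{proof}
The fields of constants of $T(U)$ and $E$ are $T$ and $S$. By the Wronskian criterion for commuting derivations~\cite[Chapter II, \S1]{Kol}, elements of $E$ that are linearly dependent over $T$ are linearly dependent over $S$.

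Let $f=P/Q\in E$ with $P,Q\in T[U_0]$. Then $Qf-P=0$ is a linear dependence over $T$ among monomials in $U_0$ and products of such monomials with $f$. Hence $\tilde Qf=\tilde P$ for some $\tilde P,\tilde Q\in S[U_0]$, not both zero. Necessarily $\tilde Q\ne0$, so $f\in S(U_0)$.
\end{proof}

For a rational system, the equality $E_F=S(\bu^{(\infty)})$ in the next statement is also contained in~\cite[Proposition 4.7]{DPR}.

\begin{proposition}\label{prop:state}
Let $(T,p,q)$ be a system with IO-equation $F$. Under~\eqref{eq:embedding}, the derivation $\partial/\partial u_i^{(j)}$ of $T(\bu^{(\infty)})$ restricts to $\partial_{ij}$, and
\[
S=E_F\cap T=\bigcap_{i,j}\ker\partial_{ij}
\]
is a state field. In particular, $F$ has at most one state field, and it has one if and only if it is the IO-equation of some system.
\end{proposition}
\begin{proof}
Write $d_{ij}=\partial/\partial u_i^{(j)}$. We have $\LD^lq\in T(\bu^{(\le l)})$. So for $j\ge n$ the derivations $d_{ij}$ and $\partial_{ij}$ agree on a transcendence basis of $E_F$, and hence on $E_F$.

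For $j\ge0$ we have $[d_{i,j+1},\LD]=d_{ij}$. Indeed, both sides agree on $\bu^{(\infty)}$, and both vanish on $T$ because $p(T)\subseteq T(\bu)$. By descending induction and~\eqref{eq:commutator}, every $d_{ij}$ restricts to $\partial_{ij}$. This identifies $E_F\cap T$ with the common kernel.

Lemma~\ref{lem:descent} now gives $E_F=S(\bu^{(\infty)})$ and $E_F\cap T(\bu)=S(\bu)$. The last field contains $y$ and $S'$.
\end{proof}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item A state field $S$ is finitely generated of transcendence degree $n$ over $\KK$.
\item If $S$ exists, then $F\in\KK[\bu^{(\le n)},y^{(\le n)}]$ and $\KK(\bu^{(\le n)},y^{(\le n)})=S(\bu^{(\le n)})$ in $E_F$.
\item Let $\KK\subseteq\KK_1\subseteq\CC$. Then $F$ has a state field over $\KK_1$ if and only if it has a state field $S$ over $\KK$. In that case the former is $\Frac(S\otimes_\KK\KK_1)$.
\end{enumerate}
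\end{lemma}
\begin{proof}
The elements $y,\ldots,y^{(n)}$ lie in $S(\bu^{(\le n)})$. Their coefficients generate a subfield $S_0\subseteq S$ with $S_0(\bu^{(\infty)})=S(\bu^{(\infty)})$, so $S_0=S$. The transcendence degree of $S$ equals that of $E_F$ over $\KK(\bu^{(\infty)})$. This proves (1).

By (1), $y,\ldots,y^{(n)}$ satisfy a nonzero relation over $\KK[\bu^{(\le n)}]$, and $F$ divides it. The two fields in (2) are nested, and they become equal after adjoining the higher derivatives of $\bu$, which are algebraically independent over both. So they are equal.

In (3), the field attached to $F$ over $\KK_1$ is $\Frac(E_F\otimes_\KK\KK_1)$. If $S$ exists, then $\Frac(S\otimes_\KK\KK_1)$ satisfies the definition. Conversely, a state field over $\KK_1$ gives a system over $\KK$ with IO-equation $F$, and Proposition~\ref{prop:state} applies.
\end{proof}

\begin{theorem}\label{thm:classification}
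The polynomial $F$ is realizable over $\KK$ if and only if it has a state field $S$ and $S$ is unirational. In this case the realizations with $n$ states correspond bijectively to the $\KK$-embeddings $S\hookrightarrow\KK(x_1,\ldots,x_n)$, and the observable ones correspond to the isomorphisms.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:state}, a realization with any number of states gives a state field $S\subseteq\KK(\bx)$.

Conversely, let $S\subseteq\KK(\bx)=\KK(x_1,\ldots,x_n)$. This extension is finite. Hence $\frac{d}{dt}\colon S\to S(\bu)$ extends uniquely to a derivation $p\colon\KK(\bx)\to\KK(\bx,\bu)$. Let $q$ be the image of $y\in S(\bu)$. The inclusion $S(\bu^{(\infty)})\subseteq\KK(\bx,\bu^{(\infty)})$ respects the derivations, so $(\KK(\bx),p,q)$ is a realization. It is the only one inducing the given embedding. The inclusion is onto if and only if $S=\KK(\bx)$.
\end{proof}

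\subsection{Second order IO-equations}

\begin{theorem}\label{thm:second}
Let $\KK$ be algebraically closed and let $F$ be realizable over $\KK$. Then $F$ is observably realizable over $\KK$ if and only if $\mathbb V(F)$ is rational. This is always the case if $n\le2$.
\end{theorem}
\begin{proof}
Since $E_F=S(\bu^{(\infty)})$, the hypersurface $\mathbb V(F)$ is birational to a base change of a $\KK$-variety with function field $S$. Rationality is unchanged by extensions of algebraically closed fields, as the coefficients of a birational map and its inverse can be specialized. So $\mathbb V(F)$ is rational if and only if $S$ is. Now apply Theorem~\ref{thm:classification} and (G1).
\end{proof}

\begin{remark}\label{rem:sharp}
The bound $n\le2$ is optimal, by the known argument of~\cite{For,FPS}. Every complex variety of dimension $n$ is birational to a hypersurface $F(y,\ldots,y^{(n)})=0$ of order $n$, and its function field is the state field of $F$. For every $n\ge3$ there are unirational varieties that are not rational~\cite{AM}. Substituting $y-u_1$ for $y$ does not change the state field, and gives examples that involve $u_1^{(n)}$.
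\end{remark}

\section{Real realizations}\label{sec:real}

\begin{problem}
Given $F$ with real coefficients, determine whether it has a realization over $\RR$, and whether it has an observable one.
\end{problem}

Realizability over $\CC$ is necessary. If it holds, then by Lemma~\ref{lem:basic} there is a state field over $\RR$, even when no real realization exists.

\begin{theorem}\label{thm:real}
Let $F$ have real coefficients and order $n\le2$, and assume that $F$ is realizable over $\CC$. Let $X$ be a smooth projective model of its state field over $\RR$.
\begin{enumerate}
\item $F$ has a real realization if and only if $F$, as a polynomial function of real variables, takes both positive and negative values.
\item $F$ has an observable real realization if and only if $X(\RR)$ is nonempty and connected.
\end{enumerate}
For $n=1$ the conditions in (1) and (2) are equivalent.
\end{theorem}
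\begin{proof}
Consider the hypersurface $F=0$ in the finitely many variables that occur in $F$. The field $E_F$ is purely transcendental over its function field, and also over $\RR(X)$. A purely transcendental extension is formally real if and only if its base is. By (G3), $F$ takes both signs if and only if $X(\RR)\neq\emptyset$.

By Lemma~\ref{lem:basic}, Theorem~\ref{thm:classification} and (G1), $X$ is rational over $\CC$. If $n=1$, then $X$ is a conic, so it either has no real point or is isomorphic to $\mathbb P^1_\RR$. If $n=2$, then (G2) applies. In both cases Theorem~\ref{thm:classification} with $\KK=\RR$ gives the result.
\end{proof}

\begin{example}
Let $\phi$ be a nonconstant squarefree real polynomial and
\[
F=(y-u)^2+(y'-u')^2-\phi(y''-u''-u).
\]
Put $z_1=y-u$, $z_2=y'-u'$ and $z_3=y''-u''-u$. Then
\[
z_1'=z_2,\qquad z_2'=z_3+u,\qquad \frac{d\phi}{dz}(z_3)\,z_3'=2z_2(z_1+z_3+u).
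\]
So the state field is the function field of the surface $z_1^2+z_2^2=\phi(z_3)$, which is rational over $\CC$. For $\phi=-1-z^2$ there is no real realization. For $\phi=1-z^2$ there is an observable one. For $\phi=z(z+1)(z+4)$ we obtain the surface with two real components from~\cite[Example 4.4]{FPS}. In this case real realizations exist, but none is observable.
\end{example}

\section{Degrees of realizations}\label{sec:degree}

\begin{problem}
Given $F$ of any order, decide whether it has a state field, and compute this field.
\end{problem}

The degree of a rational function in one variable is the larger of the degrees of its numerator and denominator in reduced form; constants have degree zero. If $F$ has a state field $S$, we define its \emph{input degree} $\Delta(F)$ as the largest degree of one of $y,\ldots,y^{(n)}\in S(\bu^{(\le n)})$ in one of the variables $u_i^{(j)}$. By Proposition~\ref{prop:state}, the same number is obtained from $q,\ldots,\LD^nq$ in any realization.

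Let $\mathcal P_{m,n,d}$ be the space of complex polynomials of degree at most $d$ in $\bu^{(\le n)},y^{(\le n)}$.

\begin{theorem}\label{thm:degree}
Given $m,n,d$, one can compute a semialgebraic function $\beta\colon\mathcal P_{m,n,d}\to\RR$ such that $\Delta(F)=\beta(F)$ for every irreducible $F\in\mathcal P_{m,n,d}$ of order $n$ that has a state field.
\end{theorem}

The function $\beta$ can be evaluated without knowing whether a state field exists. The set of equations that have one is not itself semialgebraic, as Example~\ref{ex:power} shows.

\subsection{Proof of the degree formula}

We treat one derivation at a time. Fix $r\ge2$ and $d\ge1$. A \emph{datum} is a tuple $\ba=(G,a_0,\ldots,a_r)$ of complex polynomials of degree at most $d$ in $\bz=(z_1,\ldots,z_r)$. We call it \emph{split} if the following hold.
\begin{itemize}
\item $G$ is irreducible and does not divide $a_0$.
\item $a_0$ is divisible by $z_2$ and by a nonzero partial derivative of $G$.
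\item The rule $\partial z_k=a_k/a_0$ defines a $\CC$-derivation of $L=\Frac(\CC[\bz]/\langle G\rangle)$ with $\partial z_1=1$.
\item $L=C(z_1)$, where $C=\ker\partial$.
\end{itemize}
For a split datum write $z_2=P/Q$ with coprime $P,Q\in C[z_1]$, and put
\[
\deg\ba=\max(\deg P,\deg Q).
\]
The ring $A=(\CC[\bz]/\langle G\rangle)[1/a_0]$ is stable under $\partial$.

Although $\deg Q$ is unknown, the logarithmic derivative of $Q$ has bounded complexity. This is analogous to Darboux's bound for the cofactor of an invariant curve.

\begin{lemma}\label{lem:cofactor}
For a split datum, $\partial Q/Q=h/a_0^2$ for some $h\in\CC[\bz]$ of degree at most $3d$.
\end{lemma}
\begin{proof}
We begin with an observation. Let $w$ be a discrete valuation of $L$ over $\CC$ whose ring is stable under a derivation $\delta$. Suppose that some $c\in L^*$ has $w(c)\ne0$ and $w(\delta c/c)\ge0$. Then $w(\delta Q/Q)\ge0$. Indeed, $Q^{w(c)}c^{-w(Q)}$ is a unit, so its logarithmic derivative lies in the valuation ring.

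Let $Y$ be the normalization of the projective closure of $G=0$. Let $w$ be the valuation of a prime divisor of $Y$, and put $g=\partial Q/Q$.

Suppose first that $w(z_k)\ge0$ for all $k$. The derivation $\delta=a_0\partial$ preserves $\CC[\bz]/\langle G\rangle$, and hence the ring of $w$ by (G4). If $w$ is nontrivial on $C$, the observation applies with some $c\in C$. Otherwise $w$ is the order at an irreducible polynomial of $C[z_1]$. Then $w(z_2)\ge0$ and coprimality give $w(Q)=0$. In both cases $w(a_0g)\ge0$.

Suppose next that $w(z_j)=\min_k w(z_k)<0$. For $\delta=z_j^{1-d}a_0\partial$ we have
\[
\frac{\delta z_j}{z_j}=\frac{a_j}{z_j^d},\qquad
\delta\Bigl(\frac{z_k}{z_j}\Bigr)=\frac{a_k}{z_j^d}-\frac{z_k}{z_j}\cdot\frac{a_j}{z_j^d}.
\]
So $\delta$ preserves the coordinate ring $\CC[1/z_j,\bz/z_j]\subseteq L$ of this chart, and hence the ring of $w$. The observation with $c=z_j$ gives $w(z_j^{1-d}a_0g)\ge0$.

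These inequalities say that $a_0g$ is a global section of $\mathcal O_Y(d-1)$. Such a section is integral over the homogeneous coordinate ring of the hypersurface. By (G5), its product with any partial derivative of $G$ is represented by a polynomial of degree at most $2d-2$. One of these partial derivatives divides $a_0$, and the claim follows.
\end{proof}

The degree of $Q$ is the sum of the residues of $\partial Q/Q$. We do not know $C$, so we cannot read off these residues directly. We detect them in the field $M$ of Theorem~\ref{thm:scanlon}.

\begin{definition}
A \emph{test point} of a datum is a pair $(\zeta,\tau)\in M^r\times M$ with
\[
G(\zeta)=0,\qquad \tau\,\zeta_2\,a_0(\zeta)\ne0,\qquad D\tau=\tau,\qquad a_0(\zeta)D\zeta_k=\tau a_k(\zeta)\quad(1\le k\le r).
\]
Let $b\in\RR$. A function $g\in\CC[\bz,1/(z_2a_0)]$ is \emph{$b$-admissible} if every test point satisfies:
\begin{enumerate}
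\item[(i)] $v(\tau g(\zeta))\ge0$;
\item[(ii)] if $\rho\in\CC$ and $v(\tau g(\zeta)-\rho)>0$, then $0\le\operatorname{Re}\rho\le b$.
\end{enumerate}
\end{definition}

For a split datum, admissibility depends only on the image of $g$ in $A$.

\begin{lemma}\label{lem:complete}
Let the datum be split. Let $R\in C[z_1]$ be nonzero of degree at most $N$, and assume that $g=\partial R/R$ lies in $A$. Then $g$ is $N$-admissible.
\end{lemma}
\begin{proof}
In $A$ we have $(\partial+g)^{N+1}(1)=R^{-1}\partial^{N+1}R=0$. Evaluation at a test point is a homomorphism $A\to M$ that carries $\partial$ to $\tau^{-1}D$. Put $\theta=\tau g(\zeta)$ and $\nabla=\tau^{-1}(D+\theta)$. Then $\nabla^{N+1}(1)=0$. Since $D\tau=\tau$, we have $\tau^{j+1}\nabla^{j+1}=(D+\theta-j)\,\tau^j\nabla^j$ as operators. Therefore
\begin{equation}\label{eq:euler}
(D+\theta-N)\cdots(D+\theta-1)(D+\theta)(1)=0.
\end{equation}
If $v(\theta)<0$, then by~\eqref{eq:monotone} the left side has valuation $(N+1)v(\theta)$, a contradiction. This proves (i).

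Now let $v(\theta-\rho)>0$ with $\rho\in\CC$. By~\eqref{eq:monotone}, $D$ preserves the valuation ring and its maximal ideal. Reducing~\eqref{eq:euler} modulo this ideal gives $\rho(\rho-1)\cdots(\rho-N)=0$. This proves (ii).
\end{proof}

\begin{lemma}\label{lem:sound}
Let the datum be split and let $g\in A$ be $b$-admissible. Then
\[
g=\sum_{c\in\overline C}\frac{\rho_c}{z_1-c},\qquad\text{where}\quad\rho_c\in\CC,\quad\operatorname{Re}\rho_c\ge0,\quad\sum_c\operatorname{Re}\rho_c\le b.
\]
\end{lemma}
\begin{proof}
The subfield $M_0=\CC((t^\QQ))$ of $M$ consists of constants, is algebraically closed, and has infinite transcendence degree over $\CC$. Since $\overline C$ has finite transcendence degree, there are $\CC$-embeddings $\iota\colon\overline C\to M_0$. Any prescribed element of $\overline C\setminus\CC$ can be sent to $t^{-1}$.

Choose $\eta\in\mathcal U^*$ with $D\eta=\eta$. For $\gamma\in\QQ$ put $\tau=\eta t^\gamma$. Then $D\tau=\tau\neq0$, so $\tau$ is transcendental over $M_0$. Given $c\in\overline C$, extend $\iota$ to an embedding of $\overline C(z_1)$ by $z_1-c\mapsto\tau$. Then $D\iota(f)=\tau\iota(\partial f)$ for all $f$, so $(\iota(\bz),\tau)$ is a test point.

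Suppose that $g$ has a pole at $c$ with leading term $\rho_c(z_1-c)^{-k}$. For fixed $\iota$ on $\overline C$ and all large $\gamma$,
\[
\tau\iota(g)=\iota(\rho_c)\,\tau^{1-k}(1+\varepsilon),\qquad v(\varepsilon)>0.
\]
Condition (i) forces $k=1$. It also forces $\rho_c\in\CC$, since otherwise we could take $\iota(\rho_c)=t^{-1}$. Condition (ii) then gives $\operatorname{Re}\rho_c\ge0$.

Finally, take $z_1\mapsto\tau$ and let $\gamma\to-\infty$. A nonzero polynomial part of $g$ would violate (i). So $g$ is the sum of its partial fractions, and $v(\tau\iota(g)-\sum_c\rho_c)>0$ for $\gamma$ sufficiently negative. Condition (ii) gives the last inequality.
\end{proof}

\begin{proposition}\label{prop:one}
Given $r$ and $d$, one can compute a semialgebraic function on the space of all data whose value at every split datum $\ba$ is $\deg\ba$.
\end{proposition}
\begin{proof}
For $h\in\CC[\bz]$ of degree at most $3d$ put
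\[
g_-=\frac{h}{a_0^2},\qquad g_+=\frac{h}{a_0^2}+\frac{a_2}{a_0z_2}.
\]
Let $B(\ba)$ be the set of $b\in\RR$ such that $g_-$ and $g_+$ are both $b$-admissible for some such $h$.

Fix one of the two signs. The statement that all test points satisfy (i) is a first-order condition in $M$ on the coefficients of $(\ba,h)$. The statement that some test point has $v(\tau g_\pm(\zeta)-\rho)>0$ is a first-order condition on $(\ba,h,\rho)$. By Corollary~\ref{cor:constructible}, both define computable constructible sets. The remaining quantifiers, over $\rho$ and the coefficients of $h$, range over $\CC=\RR^2$. By the Tarski--Seidenberg theorem, $\{(\ba,b):b\in B(\ba)\}$ is a computable semialgebraic set. So the function that equals $\min B(\ba)$ where this minimum exists, and $0$ elsewhere, is computable and semialgebraic.

Now let $\ba$ be split. For $h$ as in Lemma~\ref{lem:cofactor} we have $g_-=\partial Q/Q$ and $g_+=\partial P/P$, and both lie in $A$. Lemma~\ref{lem:complete} gives $\deg\ba\in B(\ba)$.

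Conversely, let $b\in B(\ba)$, and let $\rho^\pm_c$ be the residues of the corresponding $g_\pm$ given by Lemma~\ref{lem:sound}. Since $g_+-g_-=\partial z_2/z_2$, the order of $P/Q$ at $c$ is $\rho_c^+-\rho_c^-$. Both real parts are nonnegative. So $c$ has multiplicity at most $\operatorname{Re}\rho^+_c$ as a root of $P$, and at most $\operatorname{Re}\rho^-_c$ as a root of $Q$. Summing over $c$ gives $\deg\ba\le b$. Thus $\min B(\ba)=\deg\ba$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
We work over $\KK=\CC$. On the scalar multiples of $y^{(n)}$ put $\beta=0$, which is the correct value, and exclude them from now on.

Fix $1\le i\le m$ and $0\le j,l\le n$. List the variables $\bu^{(\le n)},y^{(\le n)}$ as $\bz$, with $z_1=u_i^{(j)}$ and $z_2=y^{(l)}$. Differentiating $F=0$ expresses the images of $y^{(n)}$ under $\frac{d}{dt}$ and $\partial_{in}$ as polynomials divided by the separant $s$. Iterating~\eqref{eq:commutator} gives formulas
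\[
\partial_{ij}z_k=b_k/s^e,\qquad e\ge1,
\]
that depend only on $m,n,d,i,j$. Here $b_k$ is an integer polynomial in the coefficients of $F$, in $\bz$, and in higher derivatives of $\bu$. Let $b_k^0$ be obtained by setting these higher derivatives to zero, and put
\[
\ba_{ijl}(F)=(F,\;z_2s^e,\;z_2b^0_1,\ldots,z_2b^0_r).
\]
This datum depends polynomially on $F$, and its degrees have a computable bound.

Suppose that $F$ has a state field $S$. By Lemma~\ref{lem:basic}, the field $L$ of this datum is $S(\bu^{(\le n)})$. By Proposition~\ref{prop:state}, $\partial_{ij}$ acts on it as $\partial/\partial u_i^{(j)}$. In particular $b_k\in L$. The higher derivatives of $\bu$ are algebraically independent over $L$, so $b_k=b_k^0$ in $E_F$. Hence $\ba_{ijl}(F)$ is split, and its degree is the degree of $y^{(l)}$ in $u_i^{(j)}$.

Compose $\ba_{ijl}$ with the function of Proposition~\ref{prop:one}, and let $\beta$ be the maximum over $i,j,l$.
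\end{proof}

\begin{corollary}\label{cor:height}
Given $m,n,d$, one can compute $\kappa$ with the following property. Let $F\in\mathcal P_{m,n,d}$ have order $n$ and integer coefficients of absolute value at most $H$. In every realization of $F$ over $\CC$ with $n$ states, $q$ and all $p_k$ have degree at most $\kappa H^\kappa$ in each input.
\end{corollary}
\begin{proof}
The graph of $\beta$ is described by sign conditions on finitely many integer polynomials $\Phi(F,b)$. Its fibre over $F$ is a single point, so $\beta(F)$ is a root of some $\Phi(F,\cdot)$ that is not identically zero. The coefficients of this polynomial are integers bounded polynomially in $H$. Cauchy's root bound gives a bound of the required form for $\Delta(F)$, and in particular for $q$.

Put $P_l=\LD^lq$. The equations
\[
\sum_kp_k\frac{\partial P_l}{\partial x_k}=P_{l+1}-\sum_{i,j}u_i^{(j+1)}\frac{\partial P_l}{\partial u_i^{(j)}},\qquad0\le l<n,
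\]
form a linear system for $\bp$. It is nonsingular because $P_0,\ldots,P_{n-1}$ are algebraically independent over $\CC(\bu^{(\infty)})$. The degree in $u_i$ is subadditive under field operations and at most doubles under differentiation. By Cramer's rule, the degree of $p_k$ is at most a computable multiple of $\Delta(F)$.
\end{proof}

\subsection{Algorithms}

\begin{algorithm}[H]
\caption{StateField}\label{alg:state}
\begin{algorithmic}[1]
\REQUIRE $F$ of order $n$ over a number field $\KK\subset\CC$, irreducible over $\CC$.
\ENSURE Generators of the state field of $F$, or ``none'' if it does not exist.
\STATE If $F$ involves some $u_i^{(j)}$ with $j>n$, return ``none''.
\STATE Put $N=\max(0,\lfloor\beta(F)\rfloor)$ and $\mathcal G=\{y,\ldots,y^{(n)}\}\subset E_F$.
\STATE For each $u_i^{(j)}$ with $j\le n$ in turn, write every element of $\mathcal G$ as a reduced fraction in $u_i^{(j)}$ of degree at most $N$, with monic denominator and coefficients in $\ker\partial_{ij}$. Replace $\mathcal G$ by the set of these coefficients. If some element has no such form, return ``none''.
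\STATE If $\KK(\mathcal G)$ has transcendence degree $n$, and $y$ and all $g'$ with $g\in\mathcal G$ lie in $\KK(\mathcal G,\bu)$, return $\mathcal G$. Otherwise return ``none''.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:correct}
Algorithm~\ref{alg:state} terminates and meets its specification.
\end{theorem}
\begin{proof}
Step 3 is linear algebra in $E_F$. For $z=u_i^{(j)}$ and $f\in\mathcal G$, look for the least $k\le N$ such that the Wronskian of $1,z,\ldots,z^N,f,zf,\ldots,z^kf$ with respect to $\partial_{ij}$ vanishes. The required form exists if and only if there is such a $k$. In that case $z^kf$ is a unique linear combination of the other elements over $\ker\partial_{ij}$. Cramer's rule computes it, and it gives the reduced fraction. Step 4 takes place in an explicit finitely generated field and can be carried out with Gr\"obner bases.

Suppose that the algorithm returns $\mathcal G$, and put $S=\KK(\mathcal G)$. Then $S(\bu^{(\infty)})$ is a differential field containing $y$, so it equals $E_F$. Its transcendence degree over $\KK(\bu^{(\infty)})$ is $n$, the same as that of $S$ over $\KK$. Hence $\bu^{(\infty)}$ is algebraically independent over $S$, and $S$ is a state field.

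Conversely, suppose that a state field $S$ exists. Step 1 is passed by Lemma~\ref{lem:basic}. We claim that, during Step 3, each element of $\mathcal G$ is a quotient of polynomials over $S$ in the variables not yet treated, of degree at most $N$ in each. Initially this is Theorem~\ref{thm:degree}. By Gauss's lemma, coprime polynomials remain coprime in the current variable over the field generated by the others. So the new elements are quotients of coefficients of such polynomials, and the claim persists. At the end $\mathcal G\subset S$ and $E_F=\KK(\mathcal G)(\bu^{(\infty)})$. Hence $\KK(\mathcal G)=S$, and Step 4 succeeds.
\end{proof}

\begin{theorem}\label{thm:decide}
Consider IO-equations with algebraic coefficients and any number of inputs.
\begin{enumerate}
\item In order at most two, one can decide realizability over $\CC$, and compute an observable realization if the answer is positive. For real algebraic coefficients, one can also decide whether a real realization exists and whether an observable real one exists, and compute them.
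\item For every $n$, deciding realizability over $\CC$ in order $n$ is Turing equivalent to deciding unirationality of $n$-dimensional varieties over $\overline\QQ$. The same holds for observable realizability and rationality.
\end{enumerate}
\end{theorem}
\begin{proof}
Algorithm~\ref{alg:state}, Lemma~\ref{lem:basic} and Theorem~\ref{thm:classification} reduce each question to the corresponding question on the state field. Remark~\ref{rem:sharp} gives the opposite reduction in (2).

For (1), compute a smooth projective model $X$ of the state field by resolution of singularities. Its rationality over $\CC$ is decided by computing its genus, or the two cohomology groups in (G1). The number of connected components of $X(\RR)$ is computable~\cite{BPR}, and so is the sign condition on $F$. Theorems~\ref{thm:second} and~\ref{thm:real} then answer all the questions.

The existence of a dominant or birational parametrization of a given degree is a first-order condition. So if one exists, there is one with algebraic, respectively real algebraic, coefficients, and exhaustive search finds it. The proof of Theorem~\ref{thm:classification} turns it into a realization.
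\end{proof}

\begin{example}\label{ex:power}
For $\lambda\in\CC^*$ consider
\[
F_\lambda=y\,(u'y''-u''y')-\lambda\,u'y'^2 .
\]
Use $y$, $z=y'/u'$ and $u^{(\infty)}$ as coordinates on $E_{F_\lambda}$. Then
\[
\frac{d}{dt}=u'\xi+\sum_{j\ge1}u^{(j+1)}\frac{\partial}{\partial u^{(j)}},\qquad
\xi=\frac{\partial}{\partial u}+z\frac{\partial}{\partial y}+\frac{\lambda z^2}{y}\frac{\partial}{\partial z}.
\]
Formula~\eqref{eq:commutator} gives $\partial_{11}=\partial/\partial u'$ and $\partial_{10}=\xi$. So the derivations $\partial_{1j}$ commute for every $\lambda$.

If a state field $S$ exists, then $y\in S(u)$ has derivative $z\ne0$ with respect to $u$, and $\xi(y/z)=1-\lambda$. At a finite point where $y$ has order $N\ne0$, the derivative of $y/z$ equals $1/N$. Hence $\lambda=1-1/N$ for an integer $N\ne0,1$. For these values,
\[
x_1'=x_2'=0,\qquad y=x_1(u+x_2)^N
\]
is a realization. It is observable because $x_2=Ny/z-u$.

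The realizable members of the family therefore form a countably infinite set. For $N\ge2$ we have $\Delta(F_\lambda)=1/(1-\lambda)$, in agreement with Theorem~\ref{thm:degree}. The polynomial $NF_\lambda$ has integer coefficients with $H=N$, so the bound of Corollary~\ref{cor:height} must grow at least linearly in $H$.
\end{example}

\begin{thebibliography}{99}
\bibitem{AM} M. Artin, D. Mumford. Some elementary examples of unirational varieties which are not rational. \emph{Proc. London Math. Soc.} 25 (1972).
\bibitem{Bar} Z. Bartosiewicz. Rational systems and observation fields. \emph{Systems Control Lett.} 9 (1987).
\bibitem{BPR} S. Basu, R. Pollack, M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2006.
\bibitem{Bea} A. Beauville. \emph{Complex Algebraic Surfaces}. Cambridge University Press, 1996.
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
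\bibitem{CLOP} I. Cheltsov, K. Loginov, D. Orlov, Yu. Prokhorov. Unirational del Pezzo surfaces of degree one. arXiv:2608.15435.
\bibitem{Com} A. Comessatti. Fondamenti per la geometria sopra le superficie razionali dal punto di vista reale. \emph{Math. Ann.} 73 (1912).
\bibitem{DR} E. Delaleau, W. Respondek. Lowering the orders of derivatives of controls in generalized state space systems. \emph{J. Math. Systems Estim. Control} 5 (1995).
\bibitem{DPR} A. Demin, G. Pogudin, C. Rackauckas. Observable functions of rational ODE models and how to find them. arXiv:2609.06134.
\bibitem{FPS} S. Falkensteiner, D. Pavlov, J. R. Sendra. On real and observable rational realizations of input-output equations. \emph{Systems Control Lett.} 198 (2025), 106059. arXiv:2303.16799.
\bibitem{For} K. Forsman. On rational state space realizations. In \emph{Nonlinear Control Systems Design 1992}, Pergamon, 1993.
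\bibitem{Kol} E. R. Kolchin. \emph{Differential Algebra and Algebraic Groups}. Academic Press, 1973.
\bibitem{KM} \"U. Kotta, T. Mullari. Equivalence of realizability conditions for nonlinear control systems. \emph{Proc. Estonian Acad. Sci. Phys. Math.} 55 (2006), 24--42.
\bibitem{NvS} J. N\v{e}mcov\'a, J. H. van Schuppen. Realization theory for rational systems: minimal rational realizations. \emph{Acta Appl. Math.} 110 (2010).
\bibitem{PP} D. Pavlov, G. Pogudin. On realizing differential-algebraic equations by rational dynamical systems. \emph{Proc. ISSAC 2022}. arXiv:2203.03555.
\bibitem{Rid} S. Rideau. Imaginaries and invariant types in existentially closed valued differential fields. arXiv:1508.07935.
\bibitem{Sca} T. Scanlon. A model complete theory of valued $D$-fields. \emph{J. Symbolic Logic} 65 (2000).
\bibitem{Sei} A. Seidenberg. Derivations and integral closure. \emph{Pacific J. Math.} 16 (1966).
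\bibitem{VGW} N. T. Vo, G. Grasegger, F. Winkler. Deciding the existence of rational general solutions for first-order algebraic ODEs. \emph{J. Symbolic Comput.} 87 (2018), 127--139.
\bibitem{VZ} N. T. Vo, Y. Zhang. Rational solutions of high-order algebraic ordinary differential equations. arXiv:1709.04174.
\bibitem{WS} Y. Wang, E. D. Sontag. Algebraic differential equations and rational control systems. \emph{SIAM J. Control Optim.} 30 (1992).
\end{thebibliography}

\end{document}
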